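# FIXED POINTS OF UNIFORMLY CONTINUOUS ASYMPTOTICALLY PSEUDOCONTRACTIVE OPERATORS IN SUPERREFLEXIVE SPACES, AND A REFLEXIVE COUNTEREXAMPLE IN THE INTERMEDIATE SENSE

Claude

*Autonomous unpublished manuscript*

*Self-maps of nonempty bounded closed convex subsets of Banach spaces are studied. In a superreflexive space, with no further condition on the norm, every such map that is uniformly continuous and asymptotically pseudocontractive is shown to have a fixed point. The same holds in the intermediate sense if the iterates are uniformly equicontinuous. The proof is a reduction to the nonexpansive case, which is taken from a recent preprint. A reflexive, locally uniformly convex space with normal structure is then constructed in which the second statement fails, even for an operator that is asymptotically nonexpansive in the intermediate sense. Thus the fixed point property for nonexpansive operators does not imply the fixed point property for that class.*

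**Keywords:** fixed point, asymptotically pseudocontractive operator, asymptotically nonexpansive operator in the intermediate sense, superreflexive space, normal structure.

**MSC2020:** 47H10, 47H09, 46B20, 46B08.

## 1. Introduction

Throughout, $X$ is a real Banach space with normalized duality mapping $J$, and $C\subset X$ is nonempty, bounded, closed and convex. Following Schu [19], an operator $T:C\to C$ is called *asymptotically pseudocontractive* if there is a sequence $\{\tau_n\}\subset[1,\infty)$ with $\tau_n\to1$ such that, for all $n\ge1$ and $x,y\in C$,
$$\langle T^nx-T^ny,j\rangle\le\tau_n\|x-y\|^2\quad\text{for some }j\in J(x-y).\tag{1}$$
We write $Fix(T)$ for the set of fixed points of $T$.

Many iterative methods have been designed for this class, and their convergence theorems usually assume that $Fix(T)\neq\emptyset$. In particular, Shen, Chen and Yao [20] coupled an Ishikawa step for a uniformly Lipschitz operator satisfying (1) with a Tseng step for a variational inequality in a Hilbert space. Existence of a fixed point is part of their first standing condition. Our subject is the question of when this assumption holds automatically.

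For asymptotically nonexpansive operators, existence was proved by Goebel and Kirk [10] in uniformly convex spaces. Kirk [13] extended their theorem to continuous operators of asymptotically nonexpansive type. These include the operators that are asymptotically nonexpansive in the intermediate sense of Bruck, Kuczumow and Reich [5]. Wiśnicki [21] showed that the super fixed point property for nonexpansive operators is equivalent to the same property for this last class. Recently, OpenAI [16] proved that all reflexive spaces have the fixed point property for nonexpansive operators.

Less is known under (1), which gives no upper bound for $\|T^nx-T^ny\|$. Schu [19] treated completely continuous, uniformly Lipschitz operators in Hilbert spaces. Zhou [22], also in Hilbert spaces and under a uniform Lipschitz condition, replaced compactness by uniform asymptotic regularity. Two questions arise.

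**Question 1.** Does (1) produce a fixed point without compactness, asymptotic regularity or Lipschitz conditions, and beyond Hilbert spaces?

**Question 2.** Does the fixed point property for nonexpansive operators, or even reflexivity together with normal structure, suffice for the asymptotic classes?

Question 2 is a long-standing one; see [8, 14, 15, 21].

In this paper, we answer Question 1 affirmatively for uniformly continuous operators in every superreflexive space (Theorem 3.1). The proof takes the nonexpansive case from [16]. It uses neither convexity of fixed point sets nor a demiclosedness principle, since both can fail in this setting.

We then answer Question 2 negatively for operators that are asymptotically nonexpansive in the intermediate sense, and hence for Kirk's class (Theorem 3.2). This counterexample is independent of [16]. It does not settle Question 2 for the Lipschitz class of Goebel and Kirk in reflexive spaces.

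## 2. Preliminaries

An operator $T:C\to C$ is called

(i) *asymptotically nonexpansive* if the iterates $T^n$ are Lipschitz with constants $k_n\to1$;

(ii) *asymptotically nonexpansive in the intermediate sense* ([5]) if it is uniformly continuous and
$$\limsup_{n\to\infty}\ \sup_{x,y\in C}\big(\|T^nx-T^ny\|-\|x-y\|\big)\le0;$$

(iii) *asymptotically pseudocontractive in the intermediate sense* (see [17] for Hilbert spaces) if there are $\varepsilon_n\to0$ such that, for all $n\geq 1$ and $x,y\in C$,
$$\langle T^nx-T^ny,j\rangle\le\|x-y\|^2+\varepsilon_n\quad\text{for some }j\in J(x-y);$$

(iv) *uniformly asymptotically regular* if $\sup_{x\in C}\|T^{n+1}x-T^nx\|\to0$.

An operator satisfying (ii) satisfies (iii), and its iterates are uniformly equicontinuous.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The ultrapower $\widetilde X$ consists of the classes $[x_n]$ of bounded sequences, with $\|[x_n]\|=\lim_{\mathcal U}\|x_n\|$. If $X$ is superreflexive, then $\widetilde X$ is reflexive. The set $\widetilde C=\{[x_n]:x_n\in C\}$ is bounded, closed and convex, and contains $C$ as the constant sequences. A uniformly continuous $T$ induces the uniformly continuous operator $\widetilde T[x_n]=[Tx_n]$ on $\widetilde C$.

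**Lemma 2.1** ([16], [3]). *Let $K$ be a nonempty bounded closed convex subset of a reflexive space and let $V:K\to K$ be nonexpansive. Then $Fix(V)$ is nonempty, and there is a nonexpansive retraction of $K$ onto $Fix(V)$.*

The first assertion is the theorem of [16]. It applies to every nonempty closed convex $V$-invariant subset of $K$, so the second follows from Bruck's retraction theorem [3].

**Lemma 2.2** ([7]). *Let $K$ be a nonempty closed convex subset of a Banach space and let $V:K\to K$ be continuous. Suppose that, for all $x,y\in K$,*
$$\langle Vx-Vy,j\rangle\le k\|x-y\|^2\quad\text{for some }j\in J(x-y).\tag{2}$$
*If $0\le k<1$, then $V$ has a unique fixed point.*

The next fact is well known. It allows inequalities of the form (2) to be added.

**Lemma 2.3.** *If $K$ is bounded, closed and convex and a continuous $V:K\to K$ satisfies (2) with some $k>0$, then the inequality in (2) holds for every $j\in J(x-y)$.*

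*Proof.* Let $0<t<\min\{1,1/k\}$. Lemma 2.2 gives $x_t=(1-t)x+tVx_t$ and $y_t=(1-t)y+tVy_t$. By (2), $(1-tk)\|x_t-y_t\|\le(1-t)\|x-y\|$. Hence, for any $j\in J(x-y)$,
$$\langle Vx_t-Vy_t,j\rangle=\frac{\langle x_t-y_t,j\rangle-(1-t)\|x-y\|^2}{t}\le\frac{(1-t)k}{1-tk}\|x-y\|^2 .$$
Since $x_t\to x$ and $y_t\to y$ as $t\to0$, the assertion follows. ∎

In the sequel, we use the weights
$$d_k=\frac1{(k+1)!}\quad(k\ge0),\qquad c_k=d_{k-1}-d_k\quad(k\ge1).$$
Thus $\sum_{k\geq1} c_k=1$ and $\sum_{k>m}c_k=d_m$. The following use of rapidly decreasing weights is due to Bruck [4].

**Lemma 2.4.** *Let $K$ be as in Lemma 2.1 and let $P_k:K\to K$ be nonexpansive operators with $P_jP_k=P_k$ for $j<k$. Then $P_kz\to z$ for some $z\in K$.*

*Proof.* Let $z$ be a fixed point of $\sum_jc_jP_j$. Then
$$\|z-P_kz\|\le\sum_jc_j\|P_jz-P_kz\|\le(1-d_{k-1})\|z-P_kz\|+d_k\operatorname{diam}K .$$
So $\|z-P_kz\|\le\operatorname{diam}K/(k+1)$. ∎

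**Lemma 2.5** ([11]). *A bounded set $W\subset\ell_\infty(I)$ is relatively weakly compact if and only if*
$$\lim_i\lim_ku_i(\iota_k)=\lim_k\lim_iu_i(\iota_k)$$
*for all sequences $\{u_i\}\subset W$ and $\{\iota_k\}\subset I$ for which both iterated limits exist.*

**Lemma 2.6** ([6]). *Let $W$ be a relatively weakly compact subset of a Banach space $Z$. Then there is a reflexive Banach space $Y\subset Z$, with continuous inclusion, which contains $W$ as a bounded subset.*

## 3. Main results

We begin with the existence theorem. Consider two alternative conditions on $T:C\to C$.

(C1): $T$ is uniformly continuous and asymptotically pseudocontractive.

(C2): The iterates of $T$ are uniformly equicontinuous, and $T$ is asymptotically pseudocontractive in the intermediate sense.

In (C1), the iterates need not have a common modulus of continuity.

**Theorem 3.1.** *Let $C$ be a nonempty bounded closed convex subset of a superreflexive Banach space, and let $T:C\to C$ satisfy (C1) or (C2). Then $Fix(T)\ne\emptyset$. Moreover, if $\{u_n\}\subset C$ and $\|u_n-Tu_n\|\to0$, then*
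$$\operatorname{dist}(x,Fix(T))\le2\liminf_{n\to\infty}\|x-u_n\|,\qquad\forall x\in C.\tag{3}$$

The use of the sequences $\{T^nx_n\}$ in an ultrapower goes back to [14] and [21], where they define a nonexpansive operator on $\widetilde C$. Under (C1) they need not define an operator at all. We therefore work with resolvents, and return from $\widetilde C$ to $C$ by means of a finite game.

*Proof.* Put $D=\operatorname{diam}C$. Let $\mu$ be a nondecreasing modulus of continuity of $\widetilde T$, with $\mu(t)\to0$ as $t\to0$. For $\eta>0$ and a sequence $\delta=\{\delta_n\}$ of positive numbers, set
$$A(\eta)=\{x\in C:\|x-Tx\|\le\eta\},\qquad\widetilde A(\delta)=\{[x_n]:x_n\in A(\delta_n)\text{ for all }n\}.$$

**Step 1. Resolvents.** For $\beta\in[0,1]$ and a sequence $\mathbf z=\{z_n\}\subset C$, put
$$L_\beta\mathbf z=(2+\beta)[z_n]-[T^nz_n]-\beta[T^{n+1}z_n]\in\widetilde X .$$
We claim that
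$$\|[z_n]-[z_n']\|\le\|L_\beta\mathbf z-L_\beta\mathbf z'\|,\tag{4}$$
and that every $x=[x_n]\in\widetilde C$ equals $L_\beta\mathbf z$ for some $\mathbf z$.

Suppose that (C1) holds. By Lemma 2.3, the operator
$$z\mapsto\frac{x_n+T^nz+\beta T^{n+1}z}{2+\beta}$$
satisfies (2) on $C$ with constant $(\tau_n+\beta\tau_{n+1})/(2+\beta)$, which is less than $1$ for large $n$. Its fixed points $z_n$, given by Lemma 2.2, satisfy $L_\beta\mathbf z=x$. Lemma 2.3 also shows that $G_n=(2+\beta)\mathrm{Id}-T^n-\beta T^{n+1}$ satisfies
$$\|G_nz-G_nz'\|\ge(2+\beta-\tau_n-\beta\tau_{n+1})\|z-z'\|.$$
The coefficient tends to $1$, which gives (4).

Suppose that (C2) holds. Then $[z_n]\mapsto[T^nz_n]$ and $[z_n]\mapsto[T^{n+1}z_n]$ are well-defined continuous self-maps of $\widetilde C$. If $j_n\in J(z_n-z_n')$, the functional $[v_n]\mapsto\lim_{\mathcal U}\langle v_n,j_n\rangle$ belongs to $J([z_n]-[z'_n])$. So both maps satisfy (2) with $k=1$. The preceding argument, applied directly in $\widetilde X$, proves the claim.

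Consequently, setting $Q_\beta x=[z_n]$ when $L_\beta\mathbf z=x$ defines a nonexpansive operator $Q_\beta:\widetilde C\to\widetilde C$.

**Step 2. Nonexpansive operators with values in approximate fixed points.** Call a sequence $\mathbf z\subset C$ *good* if $[T^nz_n]=[z_n]$. Then $F=Fix(Q_0)$ consists exactly of the points that have a good representative. By Lemma 2.1, there is a nonexpansive retraction $R:\widetilde C\to F$. If $\mathbf z$ is good, then
$$[T^nTz_n]=\widetilde T[T^nz_n]=[Tz_n].$$
Hence $\widetilde T(F)\subset F$.

Let $0<\beta\le1$ and $x=RQ_\beta x$. Then $x\in F$. Put $y=\widetilde Tx\in F$ and $\rho=\|x-y\|$. Choose $\mathbf z$ with $L_\beta\mathbf z=x$, and write
$$z=[z_n]=Q_\beta x,\qquad w=[T^nz_n],\qquad v=\widetilde Tw .$$
A good representative of $x$ is sent by $L_\beta$ to $x+\beta(x-y)$. So (4) gives $\|z-x\|\le\beta D$. The equation $L_\beta\mathbf z=x$ reads $z-w=(x-z)+\beta(v-z)$. It follows that $\|w-x\|\le3\beta D$, and therefore
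$$\|v-y\|\le\mu(3\beta D).$$
Next, $L_0\mathbf z=x+\beta(v-z)$, whereas $L_0$ sends a good representative of $y$ to $y$. Since $Rz=x$ and $Ry=y$, a second application of (4) yields
$$\begin{aligned}\rho\le\|z-y\|&\le\|(1-\beta)(x-y)+\beta(v-y)+\beta(x-z)\|\\&\le(1-\beta)\rho+\beta\mu(3\beta D)+\beta^2D .\end{aligned}$$
Thus
$$\|x-\widetilde Tx\|\le\mu(3\beta D)+\beta D,\qquad\forall x\in Fix(RQ_\beta).\tag{5}$$
By (5) and Lemma 2.1, $A(\eta)\ne\emptyset$ for every $\eta>0$.

Each iterate of $T$ is uniformly continuous, so we may choose $\gamma_n\in(0,1/n]$ such that $\|T^nx-x\|\le1/n$ on $A(\gamma_n)$. Every point of $\widetilde A(\gamma)$ has a good representative and is fixed by $\widetilde T$. It is therefore fixed by $R$ and by all $Q_\beta$. Given $\eta>0$, take $\beta$ so small that the right side of (5) is less than $\eta$. Let $P$ be a nonexpansive retraction of $\widetilde C$ onto $Fix(RQ_\beta)$. Then
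$$\|Px-\widetilde TPx\|<\eta\quad\forall x\in\widetilde C,\qquad Px=x\quad\forall x\in\widetilde A(\gamma).\tag{6}$$

**Step 3. A finite version of (6) in $C$.** Let $\eta,\eta'>0$ and $m\in\mathbb N$. The game $G(\eta,\eta',m)$ has $m$ rounds. In round $i$, the first player chooses $y_i\in C$ and the second answers with $z_i\in C$. The second player wins if, for all $i,l\le m$,

(a) $z_i\in A(\eta)$;

(b) $\|z_i-z_l\|\le\|y_i-y_l\|+\eta$;

(c) $\|z_i-y_i\|\le\eta$ whenever $y_i\in A(\eta')$.

We claim that, for all $\eta$ and $m$, the second player has a winning strategy for some $\eta'>0$.

Suppose not. Games of finite length are determined, so the first player has a winning strategy in $G(\eta,\gamma_n,m)$ for every $n$. Play these games simultaneously. In round $i$ the strategies produce a sequence $\{y_{i,n}\}_n$. Answer with a representative $\{z_{i,n}\}_n\subset C$ of $P[y_{i,n}]$, where $P$ is as in (6).

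Conditions (a) and (b) then hold for $\mathcal U$-almost all $n$. For each $i$, either $y_{i,n}\notin A(\gamma_n)$ for $\mathcal U$-almost all $n$, or $[y_{i,n}]$ lies in $\widetilde A(\gamma)$ and is fixed by $P$. So (c) also holds for $\mathcal U$-almost all $n$. The first player thus loses one of the games, a contradiction.

**Step 4. Answers of any prescribed accuracy.** Let $0<\delta_n\le1/n$. For each $n$, fix $\delta_n'>0$ and a winning strategy for the second player in $G(\delta_n,\delta_n',n)$.

Suppose that points $y_1,y_2,\dots\in\widetilde C$ are presented one at a time. Choose a representative $\{y_{i,n}\}_n$ of $y_i$, taking $y_{i,n}\in A(\delta_n')$ for all $n$ if $y_i\in\widetilde A(\delta')$. For $n\ge i$, play $y_{i,n}$ in round $i$ of the $n$-th game. The answers determine a point $z_i\in\widetilde C$, and
$$z_i\in\widetilde A(\delta),\qquad\|z_i-z_l\|\le\|y_i-y_l\|,\qquad z_i=y_i\ \text{ if }y_i\in\widetilde A(\delta').\tag{7}$$
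We call this procedure a *$\delta$-responder*. By (7), a repeated query receives the same answer.

**Step 5. Descent.** Define
$$r(x)=\sup_{\eta>0}\operatorname{dist}(x,A(\eta)),\qquad x\in C.$$
This function is $1$-Lipschitz, and $r(x)=0$ implies $Tx=x$. We show that, for every $x\in C$ and $\varepsilon>0$, there is $x'\in C$ with
$$r(x')<\varepsilon,\qquad\|x'-x\|\le2r(x)+\varepsilon.\tag{8}$$

Choose $a_l\in A(1/l)$ with $\|x-a_l\|\to r(x)$, and put $\psi(y)=\lim_{l,\mathcal U}\|y-a_l\|$ for $y\in C$. Extend $r$ and $\psi$ to $\widetilde C$ by $r([y_n])=\lim_{\mathcal U}r(y_n)$ and $\psi([y_n])=\lim_{\mathcal U}\psi(y_n)$. Both extensions are $1$-Lipschitz, $\psi$ is convex, $\psi(x)=r(x)$, and
$$\|y-x\|\le\psi(y)+r(x),\qquad\forall y\in\widetilde C.\tag{9}$$
We need two observations.

First, if a $\delta$-responder answers $y=[y_n]$ with $z=[z_n]$, then
$$\psi(z)\le\psi(y).\tag{10}$$
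Indeed, choose $l_n$ such that $a_{l_n}\in A(\delta_n')$ and such that $\|y_n-a_{l_n}\|$ and $\|z_n-a_{l_n}\|$ are within $1/n$ of $\psi(y_n)$ and $\psi(z_n)$, respectively. If $a=[a_{l_n}]$ were the next query, its answer would be $a$. So (7) gives $\psi(z)=\|z-a\|\le\|y-a\|=\psi(y)$.

Second, for every $y=[y_n]\in\widetilde C$ there is a positive sequence $\delta^y$ such that
$$r(y)\le\|y-z\|,\qquad\forall z\in\widetilde A(\delta^y).\tag{11}$$
It suffices to require $\operatorname{dist}(y_n,A(\delta^y_n))\ge r(y_n)-1/n$.

We now construct finite sets $Y_1=\{x\}\subset Y_2\subset\cdots$ in $\widetilde C$. At stage $k$, choose a positive sequence $\delta^k$ such that, for all $n$,
$$\delta^k_n\le1/n,\qquad\delta^k_n\le(\delta^j)'_n\quad(j<k),\qquad\delta_n^k\le\delta_n^y\quad(y\in Y_k).$$
Start a $\delta^k$-responder, and submit all points of $Y_k$ to each of the $k$ responders started so far. Let $Y_{k+1}$ consist of $Y_k$, these answers, and the midpoints of all pairs in $Y_k$.

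Put $Y=\bigcup_kY_k$ and $K=\overline Y$. Then $K$ is closed and convex. By (10) and convexity, $\psi\le r(x)$ on $K$. The $k$-th responder defines a nonexpansive map $P_k:Y\to Y$, which extends by continuity to $K$. For $j<k$ we have
$$P_k(Y)\subset\widetilde A(\delta^k)\subset\widetilde A((\delta^j)'),$$
so $P_jP_k=P_k$. Lemma 2.4 provides $z\in K$ with $P_kz\to z$.

For $y\in Y$ and all large $k$, (11) gives
$$r(z)\le\|z-y\|+\|y-P_ky\|\le3\|z-y\|+\|z-P_kz\|.$$
Letting $k\to\infty$ and then $y\to z$, we obtain $r(z)=0$. By (9), $\|z-x\|\le2r(x)$. Hence a suitable term of a representative of $z$ satisfies (8).

Finally, let $x_0=x$ and use (8) repeatedly to obtain
$$r(x_{k+1})<2^{-k}\varepsilon,\qquad\|x_{k+1}-x_k\|\le2r(x_k)+2^{-k}\varepsilon\qquad(k\ge0).$$
Then $\{x_k\}$ converges to a point $p\in C$ with $r(p)=0$ and $\|p-x\|\le2r(x)+6\varepsilon$. So $p\in Fix(T)$. Since $r(x)\le\liminf_n\|x-u_n\|$ and $\varepsilon$ is arbitrary, (3) follows. ∎

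**Corollary 3.1.** *Let $X$ be a Hilbert space or an $L_p$ space, $1<p<\infty$, with any equivalent norm. Every Lipschitz asymptotically pseudocontractive self-map of a nonempty bounded closed convex subset of $X$ has a fixed point.*

In particular, the hypothesis $Fix(T)\neq\emptyset$ of [20, Corollary 3.2] holds whenever $T$ maps some nonempty bounded closed convex set into itself.

**Remark 3.1.** The preprint [16] enters only through the fixed point property of $\widetilde X$ for nonexpansive operators. If $X$ is uniformly convex or uniformly nonsquare, then so is $\widetilde X$, and [2] or [9] may be used instead.

Next, we show that under (C2) superreflexivity cannot be replaced by reflexivity, even when the norm has strong convexity properties.

**Theorem 3.2.** *There exist a separable reflexive Banach space $X$, a nonempty bounded closed convex set $C\subset X$ and an operator $T:C\to C$ such that*

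*(i) $X$ is locally uniformly convex and uniformly convex in every direction, and in particular has normal structure;*

*(ii) $T$ is asymptotically nonexpansive in the intermediate sense and uniformly asymptotically regular;*

*(iii) $Fix(T)=\emptyset$.*

We start from a nonexpansive operator in $L_1$, in the spirit of the examples of Alspach [1] and Schechtman [18], whose iterates forget any finite set of coordinates. We then transfer it to a reflexive space by a nonlinear embedding that discards small correlations.

*Proof.* **Step 1. An operator in $L_1$.** Equip $\Omega=[-1,1]^{\mathbb N}$ with the product of the uniform probability measures, and write $\langle a,f\rangle=\int af$. For $m\geq0$, let $E_m$ be the conditional expectation with respect to the coordinates $\omega_{m+1},\omega_{m+2},\dots$. Functions of finitely many coordinates are dense in $L_2$, so $E_ma\to\int a$ in $L_2$ for every $a\in L_2$. Put
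$$B=\{a\in L_2:|a|\le1\text{ a.e.}\},\qquad K=\Big\{f\in B:\int f=0\Big\}.$$
Both sets are convex, weakly compact in $L_2$ and closed in $L_1$.

For $k\ge1$ and $f\in K$, define $N_kf=\operatorname{sign}(E_kf-\omega_k)$. Then $|N_kf|=1$ a.e. Integration in $\omega_k$ shows that $N_kf\in K$ and
$$\|N_kf-N_kg\|_1=\|E_k(f-g)\|_1,\qquad E_mN_kf=\begin{cases}N_kf,&m<k,\\E_mf,&m\ge k.\end{cases}\tag{12}$$
Let $S=\sum_{k\ge1}c_kN_k:K\to K$. By (12),
$$E_mSf=(1-d_m)E_mf+\sum_{k>m}c_kN_kf.\tag{13}$$
Since $\|E_kh\|_1$ is nonincreasing in $k$, it follows that
$$\|E_m(Sf-Sg)\|_1\le\|E_m(f-g)\|_1,\qquad\|E_m(Sf-f)\|_1\le2d_m.\tag{14}$$
In particular, $S$ is nonexpansive in $L_1$.

Fix $m$ and $f\in K$, and put $e_n=\|E_mS^nf-N_{m+1}S^nf\|_1$. From (13),
$$\|E_mS^{n+1}f-N_{m+1}S^nf\|_1\le(1-d_m)e_n+2d_{m+1}.$$
From (12) and (14),
$$\|N_{m+1}S^{n+1}f-N_{m+1}S^nf\|_1\le2d_{m+1}.$$
Hence $e_{n+1}\le(1-d_m)e_n+4d_{m+1}$, and so
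$$1-\|E_mS^nf\|_1\le e_n\le2(1-d_m)^n+\frac4{m+2}.$$
The left side is nondecreasing in $m$. Applying this estimate with arbitrarily large indices in place of $m$, we get
$$\lim_{n\to\infty}\ \inf_{f\in K}\|E_mS^nf\|_1=1,\qquad\forall m.\tag{15}$$
A fixed point $f$ of $S$ would satisfy $\|E_mf\|_1=1$ for all $m$, although $E_mf\to0$. Thus $Fix(S)=\emptyset$.

For $h\in K$ we have $\|h-E_mh\|_2^2=\|h\|_2^2-\|E_mh\|_2^2\le1-\|E_mh\|_1^2$. So (15) implies that, for each $m$,
$$\theta_{m,n}:=\sup_{f\in K}\|S^nf-E_mS^nf\|_2\to0\qquad(n\to\infty).\tag{16}$$
For $a\in L_2$ and $h\in K$, write $\langle a,h\rangle=\langle a,h-E_mh\rangle+\langle E_ma-\int a,h\rangle$. Then (16) yields
$$\lim_{n\to\infty}\ \sup_{f\in K}|\langle a,S^nf\rangle|=0,\qquad\forall a\in L_2.\tag{17}$$

**Step 2. A nonlinear embedding.** For $m\geq1$, let
$$s_m(t)=\operatorname{sign}(t)\max\{|t|-1/m,0\}.$$
This function is $1$-Lipschitz, vanishes on $[-1/m,1/m]$, and satisfies $|s_m(t)-t|\le1/m$. Put $I=\{0,1\}\times\mathbb N\times B$ and define $\Phi:K\to\ell_\infty(I)$ by
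$$\Phi f(0,m,a)=\frac1m\,s_m(\langle a,f\rangle),\qquad\Phi f(1,m,a)=s_m(\langle a,E_mf\rangle).$$
Then $\Phi0=0$ and $\|\Phi f-\Phi g\|_\infty\le\|f-g\|_1$. By (17), for each $\iota\in I$,
$$\Phi f(\iota)=0\quad\text{for all }f\in S^n(K)\text{, once }n\text{ is large enough.}\tag{18}$$

Consider the following subsets of the unit ball of $\ell_\infty(I)$:
$$W_0=\Big\{\frac{\Phi f-\Phi g}{2\|f-g\|_1^{1/2}}:f,g\in K,\ f\ne g\Big\},$$
$$W_n=\Big\{\frac{\Phi f-\Phi g}{\|f-g\|_1+1/n}:f,g\in S^n(K)\Big\}\qquad(n\ge1).$$
We claim that $W=\bigcup_{n\ge0}W_n$ is relatively weakly compact.

Every sequence in $I$ has a subsequence $\iota_k=(e,m_k,a_k)$ of one of two kinds.

($\alpha$) $m_k=m$ is constant and $a_k\rightharpoonup a\in B$ in $L_2$. Then $\Phi f(\iota_k)\to\Phi f(\iota)$ for every $f\in K$, where $\iota=(e,m,a)$.

($\beta$) $m_k\to\infty$. Then $\Phi f(\iota_k)\to0$ for every $f\in K$, because $\|E_{m_k}f\|_1\to0$.

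In Lemma 2.5 it is enough to test sequences of these two kinds.

A sequence in $K$ has a subsequence $f_i\rightharpoonup f\in K$ in $L_2$, and then $\Phi f_i\to\Phi f$ pointwise on $I$. Both iterated limits of $\Phi f_i(\iota_k)$ equal $\Phi f(\iota)$ in case ($\alpha$), and both equal $0$ in case ($\beta$). So $\Phi(K)$ is relatively weakly compact, and so is
$$V=\{t(\Phi f-\Phi g):t\in[0,1],\ f,g\in K\}.$$
Hence each $W_n\subset nV$, $n\ge1$, is relatively weakly compact. For every $\varepsilon>0$, an element of $W_0$ either belongs to $(2\varepsilon)^{-1}V$ or has norm less than $\varepsilon$. After passing to a subsequence, the two iterated limits for a sequence in $W_0$ therefore differ by at most $2\varepsilon$. So $W_0$ is relatively weakly compact as well.

It remains to test sequences $u_i\in W_{n_i}$ with $n_i\to\infty$. By (18), each fixed coordinate of $u_i$ is exactly zero for large $i$, however small the denominator in the definition of $W_{n_i}$ may be. Hence $\lim_k\lim_iu_i(\iota_k)=0$. On the other hand, $\lim_ku_i(\iota_k)$ equals $u_i(\iota)$ in case ($\alpha$) and $0$ in case ($\beta$). So the other iterated limit is also zero. This proves the claim.

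**Step 3. A reflexive space.** Let $Y$ be given by Lemma 2.6. Since $W_0$ is bounded in $Y$ and $\Phi0=0$, the map $\Phi$ is Hölder continuous from $(K,\|\cdot\|_1)$ into $Y$. So the closed linear span $X$ of $\Phi(K)$ in $Y$ is separable and reflexive.

Let $O$ be a ball of $X$ centered at $0$ and contained in the unit ball of $\ell_\infty(I)$. The closed absolutely convex hull of $W\cup O$ is the unit ball of an equivalent norm $|\cdot|$ on $X$. This norm satisfies $\|u\|_\infty\le|u|$ and
$$|\Phi f-\Phi g|\le2\|f-g\|_1^{1/2},\qquad\forall f,g\in K,\tag{19}$$
$$|\Phi f-\Phi g|\le\|f-g\|_1+1/n,\qquad\forall f,g\in S^n(K).\tag{20}$$
Let $C$ be the closed convex hull of $\Phi(K)$ in $X$. It is bounded by (19).

**Step 4. The operator.** Let $x=\sum_i\lambda_i\Phi f_i$ be a finite convex combination, and let $f=\sum_i\lambda_if_i$. For all $m\geq1$ and $a\in B$,
$$|m\,x(0,m,a)-\langle a,f\rangle|\le1/m,\qquad|x(1,m,a)-\langle a,E_mf\rangle|\le1/m .$$
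The first inequality shows that $f$ is determined by $x$. Denote it by $\pi x$. Introduce the seminorms
$$q_m(u)=\sup_{a\in B}|u(1,m,a)|\le|u|.$$
Taking suprema over $a\in B$, we obtain, for every $m\geq1$,
$$\|\pi x-\pi y\|_1\le m|x-y|+\frac2m,\qquad\|E_m(\pi x-\pi y)\|_1\le q_m(x-y)+\frac2m.\tag{21}$$
Thus $\pi$ is uniformly continuous and extends to a map $\pi:C\to K$ satisfying (21). Also, $\pi\Phi f=f$.

Define $T=\Phi S\pi:C\to C$. This operator is uniformly continuous, and $T^n=\Phi S^n\pi$. If $Tx=x$, then $S\pi x=\pi x$, which is impossible. This proves (iii).

By (14) and (16), $\|S^{n+1}f-S^nf\|_1\le2d_m+\theta_{m,n}+\theta_{m,n+1}$ for every $m$. Together with (19), this shows that $T$ is uniformly asymptotically regular. Furthermore, (20), (14) and (21) give
$$\begin{aligned}|T^nx-T^ny|&\le\|E_m(S^n\pi x-S^n\pi y)\|_1+2\theta_{m,n}+1/n\\&\le q_m(x-y)+2/m+2\theta_{m,n}+1/n .\end{aligned}\tag{22}$$
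Letting $n\to\infty$ and then $m\to\infty$, we see that (ii) holds for the norm $|\cdot|$.

**Step 5. Improving the norm.** We use the classical renorming device of Kadec. Let $X_1=\{0\}\subset X_2\subset\cdots$ be finite-dimensional subspaces with dense union in $X$. Since $X$ is separable, there are indices $\iota_k\in I$ such that the coordinates $u\mapsto u(\iota_k)$ separate its points. Put
$$p_k(u)=\min_{v\in X_k}|u-v|,\qquad\|u\|^2=\sum_{k\ge1}2^{-k}\big(p_k(u)^2+u(\iota_k)^2\big).$$
Then $|u|^2/2\le\|u\|^2\le2|u|^2$, so $\|\cdot\|$ is an equivalent norm.

Let $\{u_i\}$ and $\{v_i\}$ be bounded sequences with
$$2\|u_i\|^2+2\|v_i\|^2-\|u_i+v_i\|^2\to0.$$
The corresponding expression for each seminorm in the sum is nonnegative, so each of these tends to zero. Hence, for every $k$,
$$(u_i-v_i)(\iota_k)\to0,\qquad p_k(u_i)-p_k(v_i)\to0 .$$
If all $u_i-v_i$ lie on a fixed line through the origin, the first relation forces $u_i-v_i\to0$. So the norm is uniformly convex in every direction, which implies normal structure ([23]).

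If $v_i=v$ is constant, the second relation and $\lim_kp_k(v)=0$ show that $\{u_i\}$ is totally bounded. The first relation then gives $u_i\to v$. So the norm is locally uniformly convex, and (i) is proved.

It remains to verify the asymptotic inequality for the new norm. By (18), for each $k$ the coordinate $(T^nx-T^ny)(\iota_k)$ vanishes for all $x,y\in C$ once $n$ is large. Since $C$ is bounded and $p_k\le|\cdot|$, there are $\xi_n\to0$ with
$$\|T^nx-T^ny\|\le|T^nx-T^ny|+\xi_n,\qquad\forall x,y\in C.\tag{23}$$

Next, $q_m(\Phi f)\le\|E_mf\|_1\to0$ for $f\in K$. Since $q_m\le|\cdot|$, it follows that $q_m\to0$ pointwise on $X$, and therefore uniformly on compact sets. Let $M$ be the diameter of $C$ for $|\cdot|$, and put
$$\zeta_{m,k}=\sup\{q_m(v):v\in X_k,\ |v|\le2M\},\qquad\zeta_m=\sum_k2^{-k}\zeta_{m,k}.$$
Then $\zeta_m\to0$ by dominated convergence. For $u\in C-C$, a nearest point $v\in X_k$ satisfies $|v|\le2M$, so $q_m(u)\le p_k(u)+\zeta_{m,k}$. Averaging over $k$ and applying the Cauchy–Schwarz inequality, we get
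$$q_m(u)\le\|u\|+\zeta_m,\qquad\forall u\in C-C.\tag{24}$$
Combining (22), (23) and (24), we arrive at
$$\sup_{x,y\in C}\big(\|T^nx-T^ny\|-\|x-y\|\big)\le\zeta_m+\frac2m+2\theta_{m,n}+\frac1n+\xi_n .$$
Let $n\to\infty$ and then $m\to\infty$. Uniform continuity and uniform asymptotic regularity are unaffected by an equivalent renorming, so (ii) follows. ∎

By Kirk's theorem [12], a reflexive space with normal structure has the fixed point property for nonexpansive operators. We therefore obtain the following consequence without using [16].

**Corollary 3.2.** *There is a Banach space in which every nonexpansive self-map of a nonempty bounded closed convex set has a fixed point, while some self-map of such a set is asymptotically nonexpansive in the intermediate sense and has none.*

**Remark 3.2.** If reflexivity is relaxed to weak compactness of the domain, a simpler renorming gives an example in the class of Goebel and Kirk itself. Let $\sigma$ be the left shift of $\Omega$, and define $Uf=\operatorname{sign}(f\circ\sigma-\omega_1)$ on the weakly compact convex set $K\subset L_1$. As in (12), $U$ is an $L_1$-isometry of $K$ into itself. The function $U^nf=(Uf)\circ\sigma^{n-1}$ has modulus one and mean zero, and is independent of the first $n-1$ coordinates. So $U$ has no fixed point.

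Choose functions $h_k\in B$, each depending on finitely many coordinates, which separate the points of $L_1$. The equivalent norm
$$\Big(\|f\|_1^2+\sum_k2^{-k}\langle h_k,f\rangle^2\Big)^{1/2}$$
is uniformly convex in every direction, as in Step 5 above. For each $k$, the functional $\langle h_k,\cdot\rangle$ vanishes on $U^n(K)$ for large $n$. Hence $U$ is asymptotically nonexpansive for this norm.

## 4. Conclusions

We have examined when asymptotically pseudocontractive self-maps of bounded closed convex sets have fixed points. In superreflexive spaces, uniform continuity suffices for Schu's class, and uniform equicontinuity of the iterates suffices in the intermediate sense. Both statements were reduced to the nonexpansive case treated in [16]. In the intermediate sense, existence fails in a reflexive, locally uniformly convex space with normal structure.

The error in our reflexive counterexample is additive, and we do not claim that the operator is Lipschitz or satisfies (1). Whether (C1) guarantees a fixed point in every reflexive space is left open.

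## References

[1] D. E. Alspach, A fixed point free nonexpansive map, Proc. Amer. Math. Soc., 82 (1981), 423–424.

[2] F. E. Browder, Nonexpansive nonlinear operators in a Banach space, Proc. Nat. Acad. Sci. U.S.A., 54 (1965), 1041–1044.

[3] R. E. Bruck, Properties of fixed-point sets of nonexpansive mappings in Banach spaces, Trans. Amer. Math. Soc., 179 (1973), 251–262.

[4] R. E. Bruck, A common fixed point theorem for a commuting family of nonexpansive mappings, Pacific J. Math., 53 (1974), 59–71.

[5] R. E. Bruck, T. Kuczumow and S. Reich, Convergence of iterates of asymptotically nonexpansive mappings in Banach spaces with the uniform Opial property, Colloq. Math., 65 (1993), 169–179.

[6] W. J. Davis, T. Figiel, W. B. Johnson and A. Pełczyński, Factoring weakly compact operators, J. Funct. Anal., 17 (1974), 311–327.

[7] K. Deimling, Zeros of accretive operators, Manuscripta Math., 13 (1974), 365–374.

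[8] T. Domínguez Benavides and P. Lorenzo Ramírez, Fixed points for mappings of asymptotically nonexpansive type, Fixed Point Theory, 24 (2023), 569–582.

[9] J. García-Falset, E. Llorens-Fuster and E. M. Mazcuñán-Navarro, Uniformly nonsquare Banach spaces have the fixed point property for nonexpansive mappings, J. Funct. Anal., 233 (2006), 494–514.

[10] K. Goebel and W. A. Kirk, A fixed point theorem for asymptotically nonexpansive mappings, Proc. Amer. Math. Soc., 35 (1972), 171–174.

[11] A. Grothendieck, Critères de compacité dans les espaces fonctionnels généraux, Amer. J. Math., 74 (1952), 168–186.

[12] W. A. Kirk, A fixed point theorem for mappings which do not increase distances, Amer. Math. Monthly, 72 (1965), 1004–1006.

[13] W. A. Kirk, Fixed point theorems for non-Lipschitzian mappings of asymptotically nonexpansive type, Israel J. Math., 17 (1974), 339–346.

[14] W. A. Kirk, C. Martinez Yañez and S. S. Shin, Asymptotically nonexpansive mappings, Nonlinear Anal., 33 (1998), 1–12.

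[15] G. Li and B. Sims, Fixed point theorems for mappings of asymptotically nonexpansive type, Nonlinear Anal., 50 (2002), 1085–1091.

[16] OpenAI, Fixed points of nonexpansive maps in reflexive Banach spaces, preprint, September 2026, github.com/openai/math.

[17] X. Qin, S. Y. Cho and J. K. Kim, Convergence theorems on asymptotically pseudocontractive mappings in the intermediate sense, Fixed Point Theory Appl., 2010 (2010), Article ID 186874.

[18] G. Schechtman, On commuting families of nonexpansive operators, Proc. Amer. Math. Soc., 84 (1982), 373–376.

[19] J. Schu, Iterative construction of fixed points of asymptotically nonexpansive mappings, J. Math. Anal. Appl., 158 (1991), 407–413.

[20] H. Shen, Y. Chen and Z. Yao, An iterative scheme for solving fixed point problem of asymptotically pseudocontractive operators and variational inequalities.

[21] A. Wiśnicki, The super fixed point property for asymptotically nonexpansive mappings, Fund. Math., 217 (2012), 265–277.

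[22] H. Zhou, Demiclosedness principle with applications for asymptotically pseudo-contractions in Hilbert spaces, Nonlinear Anal., 70 (2009), 3140–3145.

[23] V. Zizler, On some rotundity and smoothness properties of Banach spaces, Dissertationes Math., 87 (1971).
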